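\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\smin}{\sigma_{\mathrm{min}}}
\newcommand{\tX}{\widetilde X}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}

\begin{document}

\title{Least singular value and condition number\\ when the rows are independent only in blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real square matrix obtained by stacking $m\ge2$ i.i.d.\ blocks of $b$ rows each, with $m$ and $b$ fixed. For $b=1$, Gregoratti and Maran showed that the least singular value falls below $\epsilon$ with probability at least of order $\epsilon$, and that the condition number never has a finite mean. We prove that in general the lower bound is of order $\epsilon^b$, that this exponent is optimal for all $b$ and $m$, and that for every $b\ge2$ some law of the blocks gives a finite mean. Smooth laws behave differently. If the law has a component which is a Lipschitz image of the uniform measure on a ball, then the lower bound holds with the Radon--Hurwitz number $\rho(b)$ as exponent, and for odd $b$ the mean is infinite. The laws that escape this obstruction are of Cantor type and come from division algebras over $\Q$. For two blocks, we also show that a moment of positive order of the condition number can be finite exactly when its order is less than $b$.
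\end{abstract}

\section{Introduction}

The probability that a gaussian matrix is nearly singular has been understood since the papers of Edelman \cite{Ede} and Kostlan \cite{Kos} in 1988. In a fixed dimension, the least singular value $\smin$ is smaller than $\epsilon$ with probability of order $\epsilon$ for real entries and of order $\epsilon^2$ for complex entries. Accordingly, the condition number $\kappa$ has infinite mean in the first case and finite mean in the second.

Later work showed that other ensembles cannot be much better conditioned. Upper bounds on the typical size of $\smin$ in high dimension were proved by Rudelson and Vershynin \cite{RV} for subgaussian entries, by Tatarko \cite{Tat} for entries with finite variance, and by Li, Litvak and Yu \cite{LLY} for combinatorial rows. In a fixed dimension, Gregoratti and Maran \cite{GM} removed every assumption on the distribution: a square matrix $\tX$ of size at least two with i.i.d.\ rows always satisfies
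\begin{equation}\label{gm}
\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\tX)<\epsilon\big)}{\epsilon}>0,\qquad\qquad \E\big[\kappa(\tX)\big]=+\infty .
\end{equation}
They asked how far their hypothesis can be weakened.

In all these results a random sample contributes a single row. Often it contributes several, as when one measures a vector field, or a function together with its gradient, at a random point. So we ask: \emph{what replaces \eqref{gm} when $\tX$ consists of $m\geq2$ i.i.d.\ blocks of $b$ rows, with arbitrary dependence inside a block?}

Complex and quaternionic matrices, written in real form, have exponents $2$ and $4$ for $b=2$ and $b=4$. For $b=3$ there is no such algebra, and exchanging two blocks reverses the sign of the determinant, just as for $b=1$. This suggests that \eqref{gm} survives for odd $b$. We confirm it for \emph{regular} laws, those having a component which is a Lipschitz image of the uniform measure on a ball (definition \ref{regular}). For general laws it is false, and the exponent does not depend on the existence of real division algebras. For every $m\ge2$ and $b\geq1$, our main results are the following.
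\begin{itemize}
\item Every law satisfies $\displaystyle\liminf_{\epsilon\to0^+}\epsilon^{-b}\,\Prob\big(\smin(\tX)<\epsilon\big)>0$, and no exponent smaller than $b$ has this property (theorem \ref{lsv}).
\item Every regular law satisfies the same bound with the Radon--Hurwitz number $\rho(b)$ in place of $b$, and with $\gcd(b,4)$ if $m\ge3$ and $24\nmid b$. The first exponent is optimal for $m=2$, and the second whenever it applies (theorem \ref{reg} and proposition \ref{examples}).
\item A law with $\E[\kappa(\tX)]<+\infty$ exists if and only if $b\ge2$. A regular one exists if and only if $b$ is even (theorem \ref{cond}).
\item Every law has $\E[\kappa(\tX)^b]=+\infty$, while for $0<\alpha<b/(2m-3)$ some law has $\E[\kappa(\tX)^\alpha]<+\infty$ (theorems \ref{cond} and \ref{moments}). The two bounds meet for $m=2$.
\end{itemize}

The lower bound $\epsilon^b$ is a short pigeonhole argument, and most of the work goes into the examples. Their starting point is best seen with two blocks $(I,Z_1)$ and $(I,Z_2)$, where everything depends on $\smin(Z_1-Z_2)$. A linear space of $b\times b$ matrices whose nonzero elements are invertible has dimension at most $\rho(b)$ \cite{Ada,ALP}. There are, however, \emph{lattices} of full rank $b^2$ whose nonzero elements have nonzero integer determinant. After scaling, they give about $\epsilon^{-b}$ bounded matrices whose differences have least singular value at least $\epsilon$. This packing is known from space-time coding: see Elia et al.\ \cite{Elia} and, for real matrices, Vehkalahti and Luzzi \cite{VL}. It concerns pairs of matrices at one scale, whereas we need one law that controls $m$ blocks at all scales.

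We obtain it by passing to finer and finer lattices, as in the fractal constructions of Falconer \cite{Fal} and M\'ath\'e \cite{Mat}. Each lattice is deformed at random, and an inequality in the spirit of Siegel's mean value theorem \cite{Sie,Gar} controls the scales between one lattice and the next.

For regular laws we turn a family of invertible matrices into a trivialization of a permutation bundle. This device comes from the theory of $k$-regular embeddings \cite{CH}; a related Radon--Hurwitz obstruction for skew fibrations appears in \cite{OT}.

We make no attempt to optimize the dependence of the constants on the dimension. The cases that remain open are listed in section \ref{final}.

\section{Notations}

We fix $b\ge1$ and $m\ge2$, and put $n=mb$. A \emph{block} is an element of $\R^{b\times n}$. If $X$ is a random block, $\tX$ is the $n\times n$ matrix obtained by stacking independent copies $X_1,\ldots,X_m$ of $X$. A \emph{law} always means the distribution of $X$.

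We write $\|\cdot\|$ for the euclidean norm and for the induced operator norm. For a square matrix $A$,
$$\smin(A)=\min_{\|y\|=1}\|Ay\|,\qquad\qquad \kappa(A)=\|A\|/\smin(A),$$
with $\kappa(A)=+\infty$ if $A$ is singular. The function $\smin$ is $1$-Lipschitz. The finiteness of a moment of $\kappa$ does not depend on the choice of the norm. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $b$ and $m$ and may change from line to line.

If $b=2^{4u+v}w$ with $w$ odd and $0\le v\le3$, the \emph{Radon--Hurwitz number} is $\rho(b)=8u+2^v$. We have $\rho(b)\le b$, with equality only for $b=1,2,4,8$, and $\rho(b)=\gcd(b,4)$ if $8\nmid b$.

We shall use a standard estimate. Let $\mathbb K$ be $\R$, $\mathbb C$ or $\mathbb H$, of real dimension $r$, and let $M$ be a $k\times k$ matrix over $\mathbb K$ with independent entries whose densities are bounded by $L$. Then
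\begin{equation}\label{density}
\Prob\big(\smin(M)\le\epsilon\big)\le C_k\,L\,\epsilon^r .
\end{equation}
Indeed, on this event some column is within $\sqrt k\,\epsilon$ of the span of the others. Given the others, choose a unit normal to that span. It has a coordinate of modulus at least $k^{-1/2}$, so its inner product with the remaining column has density at most $k^{r/2}L$.

\section{The division lattices}

In this section and in the next one $b\ge2$. We first recall the classical construction of a cyclic algebra.

Take a prime $\ell\equiv1 \pmod{2b}$ and a prime $p$ which is a primitive root modulo $\ell$. The subfield $\mathbb F$ of degree $b$ of the $\ell$-th cyclotomic field is real, its Galois group has a generator $\tau$, and $p$ is inert in it. Let $u$ be the $b\times b$ matrix with ones on the superdiagonal, $p$ in the lower left corner and zeros elsewhere. Define
$$\Lambda=\Big\{\sum_{i=0}^{b-1}\diag(x_i,\tau x_i,\ldots,\tau^{b-1}x_i)\,u^i\;:\;x_0,\dots,x_{b-1}\text{ algebraic integers of }\mathbb F\Big\}.$$
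Then $D=\Q\Lambda$ is the cyclic algebra $(\mathbb F,\tau,p)$. Norms from $\mathbb F$ have $p$-adic valuation divisible by $b$, so none of $p,\ldots,p^{b-1}$ is a norm. By Wedderburn's criterion \cite[\S15.1]{Pie}, this makes $D$ a central division algebra over $\Q$, of dimension $b^2$. The map $D\otimes\R\to\R^{b\times b}$ is injective by simplicity, hence bijective. Thus $\Lambda$ is both a ring with identity and a full lattice in $\R^{b\times b}$.

We regard $\Lambda^{i\times j}$ as a full lattice in $\R^{ib\times jb}$. For $A\in\Lambda^{j\times j}$, applying $\tau$ to all the entries amounts to conjugating by $\diag(u,\ldots,u)$. So $\det A$ is an algebraic integer fixed by $\tau$, that is, $\det A\in\Z$. It follows that
\begin{equation}\label{gap}
A\in\Lambda^{j\times j},\quad\det A\ne0\qquad\implies\qquad\smin(A)\ge\|A\|^{1-jb}.
\end{equation}

The same inequality holds for ordinary integer matrices. The advantage of $\Lambda$ is that singular matrices are much rarer. The next lemma is an analogue of the counts of Katznelson over $\Z$ \cite{Kat} and of Gargava, Serban, Viazovska and Viglino over number fields \cite{GSVV}. We only need an upper bound.

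\begin{lem}\label{count}
For $1\le j\le m$ and $q\ge2$, there are at most $C\,q^{j(j-1)b^2}\log q$ singular matrices $A\in\Lambda^{j\times j}$ with $\|A\|\le q$.
\end{lem}

\begin{proof}
For $j=1$ only $A=0$ is singular. Let $j\ge2$, put $d=b^2$, and identify $\Lambda^j$ with $\Z^{jd}$ by means of a fixed basis.

A singular $A$ is not invertible over $D$, so its $j$ columns in $D^j$ lie in a proper right $D$-subspace. After adding coordinate vectors if necessary, they lie in a right subspace $W$ of dimension $j-1$ which is spanned by elements of $\Lambda^j$ of length at most $Cq$. Let $H(W)$ be the covolume of $L=W\cap\Lambda^j$, a primitive sublattice of rank $(j-1)d$.

Multiplying the spanning vectors on the right by a basis of $\Lambda$, we find $(j-1)d$ linearly independent vectors of length at most $Cq$ in $L$. Hence $1\le H(W)\le Cq^{(j-1)d}$, and the Voronoi cells of $L$ have diameter at most $Cq$. Comparing volumes, $L$ has at most $Cq^{(j-1)d}/H(W)$ elements that can be columns of $A$.

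Since $L$ is primitive, its orthogonal lattice in $\Z^{jd}$ also has covolume $H(W)$. Its rank is $d$, so by Minkowski's theorem it contains a vector $y\neq0$ of length at most $CH(W)^{1/d}$. This vector determines $W$, because two distinct hyperplanes span $D^j$. Therefore at most $CT^j$ subspaces have $H(W)\le T$. Summing over dyadic ranges of $H(W)$, the number of singular matrices is at most
$$\sum_W\bigg(\frac{Cq^{(j-1)d}}{H(W)}\bigg)^{j}\le C\,q^{j(j-1)d}\log q .\qedhere$$
\end{proof}

The invertible elements, on the other hand, are dominated by Lebesgue measure after a bounded random deformation. Put
$$\mathcal O=\Lambda^{m\times m},\qquad\qquad\mathcal U=\big\{G\in\R^{n\times n}:\|G-I\|\le1/2\big\}.$$

\begin{lem}\label{mean}
Let $G$ be uniform on $\mathcal U$. For every Borel function $\Psi\ge0$ on $\R^{n\times n}$,
$$\E\bigg[\sum_{A\in\mathcal O,\ \det A\ne0}\Psi(AG)\bigg]\le C\int\Psi(Y)\,dY .$$
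\end{lem}

\begin{proof}
The map $G\mapsto AG$ has jacobian $|\det A|^n$. So the left hand side equals $|\mathcal U|^{-1}\int\Psi(Y)w(Y)\,dY$, where $w(Y)$ is the sum of $|\det A|^{-n}$ over the invertible $A\in\mathcal O$ with $A^{-1}Y\in\mathcal U$. We show that $w\le C$.

Suppose that $A_0$ occurs in this sum. Any $A$ occurring in it satisfies $A_0^{-1}A\in\mathcal U\,\mathcal U^{-1}$, and so
$$\|A_0^{-1}A\|\le3,\qquad\qquad|\det A|\ge3^{-n}|\det A_0| .$$
Since $\mathcal O$ is a ring, the lattice $A_0^{-1}\mathcal O$ contains $\mathcal O$, with index $|\det A_0|^n$. Each coset of $\mathcal O$ has at most $C$ points of norm at most $3$. Thus the sum has at most $C|\det A_0|^n$ terms, each of size at most $C|\det A_0|^{-n}$.
\end{proof}

\section{$m$ i.i.d.\ blocks with a Cantor law}

This section is devoted to our main example.

\begin{thm}\label{cantor}
Let $b\ge2$ and $m\ge2$. There exist a random block $X$ with $\|X\|\le1$ and a sequence $\delta_k\downarrow0$ such that
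$$\Prob\big(\smin(\tX)<\delta_k\big)\le C\,\delta_k^{\,b}\,\big(\log(1/\delta_k)\big)^{2n^2+1}\quad\forall k\ge1,\qquad\qquad\E\bigg[\frac1{\smin(\tX)}\bigg]<+\infty .$$
\end{thm}

We shall obtain $X$ as a limit of discrete blocks of the following kind.

\begin{defin}
A random block $X$ is \emph{$\delta$-gapped} if it takes finitely many values and $\smin(\tX)\in\{0\}\cup[4m\delta,+\infty)$ almost surely.
\end{defin}

Moving each block by at most $\delta$ does little harm to the invertible outcomes. We use this freedom to repair most of the singular ones.

\begin{prop}\label{step}
There is $\delta_0\in(0,1/2]$, depending only on $b$ and $m$, with the following property. Let $0<\delta\le\delta_0$, put $\delta'=\exp(-\delta^{-1/2})$, and let $X$ be a $\delta$-gapped block with $\|X\|\le1$. Then $\delta'\le\delta/2$, and $X$ can be coupled with a $\delta'$-gapped block $X'$ such that $\|X'-X\|\le\delta$ and
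\begin{enumerate}
\item $\displaystyle\Prob\big(\det\tX'=0\big)\le C\,(\delta')^b\big(\log(1/\delta')\big)^{2n^2+1}$,
\item $\displaystyle\E\Big[\smin(\tX')^{-1}\,;\ 0<\smin(\tX')\le m\delta\Big]\le C\,\delta^{-3/2}\,\Prob\big(\det\tX=0\big)$.
\end{enumerate}
\end{prop}

\begin{proof}
Define the real number $q$ by $(4mq)^{-n}=4m\delta'$. If $\delta_0$ is small, then $\delta'\le\delta/2$ and $q\delta$ exceeds any prescribed constant.

Let $Q=[-1/n,1/n]^{b\times n}$, whose elements have norm at most $1$, and let $U$ be uniform on $Q$ and independent of $X$. The block $X+\delta U$ has density
$$f(y)=\Prob(y\in X+\delta Q)/|\delta Q| ,$$
and $\tX+\delta\widetilde U$ has density $F=f^{\otimes m}\le C\delta^{-n^2}$.

For a matrix $G\in\mathcal U$, to be chosen at the end, consider the lattice of blocks $\Gamma=q^{-1}\Lambda^{1\times m}G$. It has a basis of elements of norm at most $C/q$, so every translate of $\delta Q$ contains at least $c(q\delta)^{bn}$ of its points. Given $X$, let $X'$ be uniform on $\Gamma\cap(X+\delta Q)$. Then $X'$ takes finitely many values, $\|X'-X\|\le\delta$, and $\Prob(X'=y)\le Cq^{-bn}f(y)$ for every $y$. Therefore
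\begin{equation}\label{atoms}
\Prob\big(\tX'=AG/q\big)\le C\,q^{-n^2}F(AG/q),\qquad\forall A\in\mathcal O .
\end{equation}
Every value of $\tX'$ has the form $AG/q$ with $A\in\mathcal O$, and $\|A\|\le4mq$ because $\|\tX'\|\le2m$. If $A$ is invertible, \eqref{gap} gives
$$\smin(AG/q)\ge\frac{(4mq)^{1-n}}{2q}\ge4m\delta' .$$
So $X'$ is $\delta'$-gapped. We turn to the two estimates.
\begin{enumerate}
\item By \eqref{atoms} and lemma \ref{count}, for every $G\in\mathcal U$,
$$\Prob\big(\det\tX'=0\big)\le C\,\delta^{-n^2}q^{-n^2}\,q^{m(m-1)b^2}\log q=C\,\delta^{-n^2}q^{-nb}\log q .$$
This is the claim, since $q^{-n}=C\delta'$ and $\delta^{-1}=(\log(1/\delta'))^2$.

\item Let $h(Y)=1/\smin(Y)$ if $4m\delta'\le\smin(Y)\le m\delta$, and $h(Y)=0$ otherwise. We have to bound $\E[h(\tX')]$. By \eqref{atoms},
$$\E\big[h(\tX')\big]\le C\,q^{-n^2}\sum_{A\in\mathcal O,\ \det A\ne0}(hF)(AG/q).$$
By lemma \ref{mean}, the average of the right hand side over $G\in\mathcal U$ is at most $C\int hF$. We can therefore fix a deterministic $G$ such that
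$$\E\big[h(\tX')\big]\le C\,\E\big[h(\tX+\delta\widetilde U)\big].$$
Now condition on $\tX$. If it is invertible, then $\smin(\tX+\delta\widetilde U)\ge3m\delta$ and $h$ vanishes. If it is singular, cover $[4m\delta',m\delta]$ with at most $C\log(1/\delta')=C\delta^{-1/2}$ dyadic intervals. By \eqref{density}, each of them contributes at most $C/\delta$ to the conditional expectation.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of theorem \ref{cantor}]
Put $\delta_{k+1}=\exp(-\delta_k^{-1/2})$ and start from $X^{(0)}=0$, which is $\delta_0$-gapped. Repeated use of proposition \ref{step} gives a Markov chain of $\delta_k$-gapped blocks $X^{(k)}$ with $\|X^{(k+1)}-X^{(k)}\|\le\delta_k$. The proposition applies at every step, because $\sum_k\delta_k\le2\delta_0\le1$. The chain converges to a block $X$ with $\|X\|\le1$.

Stack $m$ independent copies of the chain, and write $\sigma_k=\smin(\tX^{(k)})$ and $p_k=\Prob(\sigma_k=0)$. We have
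\begin{equation}\label{pk}
p_k\le C\,\delta_k^{\,b}\big(\log(1/\delta_k)\big)^{2n^2+1},\qquad\forall k\ge1 .
\end{equation}
Since $\|\tX-\tX^{(k)}\|\le2m\delta_k$, the gap gives
$$\sigma_k>0\qquad\implies\qquad\smin(\tX)\ge\sigma_k/2\ge\delta_k .$$
Hence $\Prob(\smin(\tX)<\delta_k)\le p_k$, which is the first claim.

As $\sigma_0=0$ and $p_k\to0$, almost surely there is an index $k$ with $\sigma_k=0<\sigma_{k+1}$. For this index $\sigma_{k+1}\le m\delta_k$. Therefore
$$\E\bigg[\frac1{\smin(\tX)}\bigg]\le2\sum_{k\ge0}\E\Big[\sigma_{k+1}^{-1}\,;\ 0<\sigma_{k+1}\le m\delta_k\Big]\le C\sum_{k\ge0}\delta_k^{-3/2}\,p_k .$$
The series converges by \eqref{pk}, because $b\ge2$ and $\delta_k\le2^{-k}$.
\end{proof}

\section{Least singular value $\smin(\tX)$}

\subsection{The main result: the exponent is $b$}

In the language of \cite{GM}, the next theorem says that $b$ is the smallest index for which the mould of $\smin(\tX)$ contains $0$ for every law.

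\begin{thm}\label{lsv}
Let $b\ge1$ and $m\ge2$. For every law,
$$\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\tX)<\epsilon\big)}{\epsilon^b}>0 .$$
Moreover, there is a compactly supported law such that
$$\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\tX)<\epsilon\big)}{\epsilon^\alpha}=0,\qquad\forall\alpha<b .$$
\end{thm}

\begin{proof}
Condition on $X_3,\ldots,X_m$. Their common kernel has dimension at least $2b$, so it contains a subspace $V$ of dimension $b+1$. Every block $x$ annihilates a unit vector $y(x)\in V$, which we choose as a Borel function of $x$. Then $Y_1=y(X_1)$ and $Y_2=y(X_2)$ are i.i.d.\ points of a $b$-dimensional sphere.

For $0<\epsilon\le1$, partition this sphere into at most $C\epsilon^{-b}$ Borel sets of diameter at most $\epsilon$. By the Cauchy--Schwarz inequality, $Y_1$ and $Y_2$ fall in the same set with probability at least $c\epsilon^b$. Since $\|\tX Y_1\|=\|X_2(Y_1-Y_2)\|$, we get
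\begin{equation}\label{pigeon}
\Prob\big(\smin(\tX)\le\epsilon\|X_2\|\big)\ge c\,\epsilon^b,\qquad\forall\,0<\epsilon\le1 .
\end{equation}
Choose $R$ with $\Prob(\|X\|<R)>0$, and apply \eqref{pigeon} to the law conditioned on this event. We obtain $\Prob(\smin(\tX)<\epsilon R)\ge c\,\Prob(\|X\|<R)^m\epsilon^b$, which proves the first claim.

The second claim follows from \eqref{density} if $b=1$, and from theorem \ref{cantor} if $b\ge2$.
\end{proof}

\subsection{Additional results for regular laws}

We now show that, for most $b$, no smooth construction could replace theorem \ref{cantor}.

\begin{defin}\label{regular}
A law is \emph{regular} if it dominates a positive multiple of the law of $\Phi(\xi)$, where $\xi$ is uniform on a ball $\Omega$ of some $\R^d$ and $\Phi:\Omega\to\R^{b\times n}$ is Lipschitz.
\end{defin}

For instance, any locally Lipschitz function of a random vector with a continuous or log-concave density has a regular law. Put
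$$r(b,m)=\begin{cases}\gcd(b,4),&\text{if }m\ge3\text{ and }24\nmid b,\\ \rho(b),&\text{otherwise.}\end{cases}$$

\begin{thm}\label{reg}
For every regular law,
$$\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\tX)<\epsilon\big)}{\epsilon^{\,r(b,m)}}>0 .$$
\end{thm}

The proof rests on a lemma of Borsuk--Ulam type. Let $\Z_p$ be the cyclic group of order $p\le m$, and let $\Sigma$ be the join of $r+1$ copies of $\Z_p$. Its points are the formal sums $z=\sum_{j=0}^rt_j[j,g_j]$, with $g_j\in\Z_p$, $t_j\ge0$ and $\sum_jt_j=1$. It is an $(r-1)$-connected union of $r$-dimensional simplices. The map $\omega$ that adds $1$ to every $g_j$ generates a free action of $\Z_p$. Let $\Pi$ be the $n\times n$ permutation matrix that takes a stack $(x_1,\ldots,x_m)$ of blocks to $(x_2,\ldots,x_p,x_1,x_{p+1},\ldots,x_m)$.

\begin{lem}\label{borsuk}
Suppose that $(p,r)=(2,\rho(b))$, or that $(p,r)=(3,4)$, $m\ge3$ and $3\nmid b$. If $F:\Sigma\to\R^{n\times n}$ is continuous and $F(\omega z)=\Pi F(z)$ for all $z$, then $F(z)$ is singular for some $z$.
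\end{lem}

\begin{proof}
The columns of $F$ are sections of the vector bundle $\eta=(\Sigma\times\R^n)/\Z_p$ over $B=\Sigma/\Z_p$, where the generator acts by $(\omega,\Pi)$. So it suffices to show that $\eta$ is not trivial.

If $p=2$, then $B=\R P^r$, and $\eta$ is the sum of a trivial bundle and $b$ copies of the tautological line bundle $\lambda$. By Adams' theorem \cite[theorem 7.4]{Ada}, the class $[\lambda]-1$ has order $2^{\varphi(r)}$ in $\widetilde{KO}(\R P^r)$, where $\varphi(r)$ counts the integers in $[1,r]$ congruent to $0,1,2$ or $4$ modulo $8$. For $b=2^{4u+v}w$ as in the definition of $\rho$, we have $\varphi(\rho(b))=4u+v+1$. Thus the order does not divide $b$.

If $p=3$, then $\eta\otimes\mathbb C$ is the sum of a trivial bundle and $b$ copies of $L\oplus\overline L$, where $L$ is the line bundle of a nontrivial character of $\Z_3$. Its second Chern class is $-bx^2$, with $x=c_1(L)$. Since $\Sigma$ is $3$-connected, a classifying space $B\Z_3$ is obtained from $B$ by attaching cells of dimension at least $5$. Hence $H^4(B\Z_3;\Z)\to H^4(B;\Z)$ is injective. As $H^*(B\Z_3;\Z)=\Z[x]/(3x)$, the class $x^2$ has order $3$ on $B$, and $bx^2\ne0$.
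\end{proof}

\begin{proof}[Proof of theorem \ref{reg}]
We may assume that $X=\Phi(\xi)$, and we let the constants depend on $\Phi$ and $\Omega$. Put $r=r(b,m)$. If $r=\rho(b)$, take $p=2$. Otherwise $m\ge3$, $8\mid b$, $3\nmid b$ and $r=4$, and we take $p=3$.

Take independent uniform points of $\Omega$, denoted by $\xi_{j,g}$ for $0\le j\le r$, $g\in\Z_p$, and by $\xi_{p+1},\ldots,\xi_m$. For $z=\sum_jt_j[j,g_j]$, set
$$\xi_i(z)=\sum_{j=0}^rt_j\,\xi_{j,g_j+i}\in\Omega,\qquad i=1,\ldots,p .$$
Let $F(z)$ have blocks $\Phi(\xi_1(z)),\ldots,\Phi(\xi_p(z)),\Phi(\xi_{p+1}),\ldots,\Phi(\xi_m)$. Then $F(\omega z)=\Pi F(z)$, so by lemma \ref{borsuk} the function $\smin(F(z))$ has a zero for every outcome. On each simplex this function is Lipschitz with a deterministic constant. Hence, for $\epsilon\le1$, it is less than $\epsilon$ on a set of $r$-dimensional volume at least $c\epsilon^r$.

For fixed $z$, the points $\xi_1(z),\ldots,\xi_p(z),\xi_{p+1},\ldots,\xi_m$ are independent, since they involve disjoint sets of variables. Each $\xi_i(z)$ has density at most $(r+1)^d/|\Omega|$, since some $t_j$ is at least $1/(r+1)$. By Fubini's theorem,
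$$c\,\epsilon^r\le\int_\Sigma\Prob\big(\smin(F(z))<\epsilon\big)\,dz\le|\Sigma|\,(r+1)^{pd}\,\Prob\big(\smin(\tX)<\epsilon\big).\qedhere$$
\end{proof}

The classical algebras show that theorem \ref{reg} is optimal if $m=2$ or $24\nmid b$.

\begin{prop}\label{examples}
Let $r=\gcd(b,4)$, or let $m=2$ and $r=\rho(b)$. Then some compactly supported regular law satisfies $\Prob(\smin(\tX)<\epsilon)\le C\epsilon^r$ for all $\epsilon>0$.
\end{prop}

\begin{proof}
In the first case, let $M$ be an $m\times m$ matrix with i.i.d.\ entries uniform in the unit ball of the algebra $\mathbb K\in\{\R,\mathbb C,\mathbb H\}$ of dimension $r$. Replace each entry by the direct sum of $b/r$ copies of its real matrix of left multiplication. The resulting matrix has i.i.d.\ regular blocks and the same least singular value as $M$, so \eqref{density} applies.

In the second case, the Radon--Hurwitz construction (see \cite{ALP}) gives a linear map $J:\R^r\to\R^{b\times b}$ with $J(y)^TJ(y)=\|y\|^2I$. Take $X=(I,J(\xi))$, with $\xi$ uniform in the unit ball. Block elimination gives $\smin(\tX)\ge c\|\xi_1-\xi_2\|$, and the bound follows.
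\end{proof}

In particular, we know exactly when a regular law attains the exponent of theorem \ref{lsv}.

\begin{cor}
A regular law with $\Prob(\smin(\tX)<\epsilon)=O(\epsilon^b)$ exists if and only if $b\in\{1,2,4\}$ or $(b,m)=(8,2)$.
\end{cor}

\section{Condition number $\kappa(\tX)$}

\subsection{The main result: when the mean can be finite}

\begin{thm}\label{cond}
Let $b\ge1$ and $m\ge2$.
\begin{enumerate}
\item Every law has $\E[\kappa(\tX)^b]=+\infty$. A law with $\E[\kappa(\tX)]<+\infty$ exists if and only if $b\ge2$.
\item Every regular law has $\E[\kappa(\tX)^{r(b,m)}]=+\infty$. A regular law with $\E[\kappa(\tX)]<+\infty$ exists if and only if $b$ is even.
\end{enumerate}
\end{thm}

\begin{proof}
\begin{enumerate}
\item Since $\|X_2\|\le\|\tX\|$, inequality \eqref{pigeon} gives $\Prob(\kappa(\tX)^b\ge t)\ge c/t$ for $t\ge1$, and this tail is not integrable. For $b\ge2$, the law of theorem \ref{cantor} has $\kappa(\tX)\le m/\smin(\tX)$, which is integrable.
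\item It suffices to treat $X=\Phi(\xi)$. If $\Phi\equiv0$ there is nothing to prove. Otherwise, shrink $\Omega$ so that $\|\Phi\|$ is bounded away from zero. By theorem \ref{reg}, the tail of $\kappa(\tX)^{r(b,m)}$ is then at least a positive multiple of $1/t$ for large $t$. For odd $b$ we have $r(b,m)=1$. For even $b$, proposition \ref{examples} with $r=\gcd(b,4)\ge2$ gives a finite mean.\qedhere
\end{enumerate}
\end{proof}

\subsection{Additional results for higher moments}

Since $\rho(b)\le2\log_2b+2$, the finite moments of a regular law have order at most logarithmic in $b$. For each fixed $m$, a second construction reaches orders proportional to $b$.

\begin{thm}\label{moments}
Let $b\ge2$, $m\ge2$ and $0<\alpha<b/(2m-3)$. Then some compactly supported law has $\E[\kappa(\tX)^\alpha]<+\infty$.
\end{thm}

The proof is a ping-pong argument with many flags in general position. If $B$ is a stack of $j\le m$ blocks, its \emph{head} $B^\square$ is the square matrix formed by its first $jb$ columns. For $g\in\R^{n\times n}$, let $g^{[j]}$ be the stack of the first $j$ blocks of $g$. Let $q$ be large, and put $t=(2mq)^{-n}$.

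\begin{lem}\label{flags}
There are $g_1,\ldots,g_N\in\mathcal U$, with $N\ge c\,q^{nb/(m-1)}/\log q$, having the following property. For all integers $j_1,\ldots,j_N\ge0$ with $1\le\sum_aj_a\le m$, the head of the stack of the matrices $g_a^{[j_a]}$ has least singular value at least $t$. If only one $j_a$ is nonzero, this value is at least $1/2$.
\end{lem}

\begin{proof}
The last claim holds for every principal submatrix of an element of $\mathcal U$.

Choose $2N$ independent uniform elements of $\mathcal U\cap q^{-1}\mathcal O$, a set with at least $cq^{n^2}$ points. There are at most $(2N)^j$ patterns $(j_a)$ with sum $j$. For each of them, $q$ times the head is an element of $\Lambda^{j\times j}$ of norm at most $2mq$, and it takes any given value with probability at most $Cq^{-j^2b^2}$. By lemma \ref{count}, the expected number of patterns with a singular head is at most
$$C\sum_{j=2}^mN^j\,q^{-jb^2}\log q .$$
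Take $N=\lfloor c\,q^{mb^2/(m-1)}/\log q\rfloor$ with $c$ small. Since $m(j-1)/(m-1)\le j$, this expectation is at most $N$. Fix an outcome with at most $N$ such patterns, and delete one index occurring in each. At least $N$ matrices remain and all their heads are invertible, so \eqref{gap} gives the bound $t$.
\end{proof}

Put $s=t/(24m)$, $e(1)=0$, and $e(j)=2j-3$ for $j\ge2$. With $I$ the $b\times b$ identity, define
$$\Delta_j=\diag\big(s^{e(1)}I,\ldots,s^{e(j)}I\big),\qquad\qquad\mathcal K=\big\{(I,M)\in\R^{b\times n}:\|M\|\le8\big\}.$$
For $x\in\mathcal K$, the block $y=x\Delta_mg_a$ is within $12s\le1/4$ of $g_a^{[1]}$. So $\|y\|\le2$, and the singular values of $y^\square$ lie in $[1/4,2]$. Hence
$$T_a(x)=(y^\square)^{-1}y$$
defines a continuous map $T_a:\mathcal K\to\mathcal K$.

We call a stack $B$ of at most $m$ elements of $\mathcal K$ \emph{tame} if $B^\square$ is invertible and $\|(B^\square)^{-1}B\|\le4m/t$. This does not depend on the order of the blocks, and a single element of $\mathcal K$ is tame.

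\begin{lem}\label{pingpong}
Let $S\subseteq\{1,\ldots,N\}$ be nonempty. For $a\in S$, let $B_a$ be a tame stack of $j_a\ge1$ blocks, where $\sum_aj_a\le m$. Apply $T_a$ to each block of $B_a$, and let $B$ be the stack of all the resulting blocks. Then $B$ is tame, and
$$\smin(B^\square)\ge\theta\,\min_{a\in S}\,s^{e(j_a)}\smin(B_a^\square),$$
where $\theta=1/8$ if $|S|=1$ and $\theta=t/4$ otherwise.
\end{lem}

\begin{proof}
Write $B_a\Delta_m=B_a^\square\Delta_{j_a}(I,M_a)$, where now $I$ has size $j_ab$ and $M_a$ is absent if $j_a=m$. If $j_a=1$, then $\|M_a\|\le8s$. If $j_a\ge2$, tameness gives $\|M_a\|\le4ms^2/t$. In both cases $\|M_a\|\le t/(3m)$.

Let $W$ be the stack of the matrices $(I,M_a)g_a$. It is within $t/2$ of the stack of the $g_a^{[j_a]}$. Thus $\|W\|\le2m$, and lemma \ref{flags} gives $\smin(W^\square)\ge t/2$, as well as $\smin(W^\square)\ge1/4$ if $|S|=1$. By the definition of the maps $T_a$,
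$$B=\diag\big(R_aB_a^\square\Delta_{j_a}\big)_{a\in S}\;W,$$
where the $R_a$ are block diagonal and $\smin(R_a)\ge1/2$. Taking heads proves the inequality. Moreover $(B^\square)^{-1}B=(W^\square)^{-1}W$ has norm at most $4m/t$.
\end{proof}

\begin{proof}[Proof of theorem \ref{moments}]
Since $\mathcal K$ is compact, the Markov chain which applies $T_a$ with $a$ uniform in $\{1,\ldots,N\}$ has a stationary law $\mu$. We show that $\mu$ works for large $q$.

Let $w_i=a_{i1}a_{i2}\cdots$, for $i=1,\ldots,m$, be independent infinite words with i.i.d.\ uniform letters. For any $k$, we can realize $m$ independent blocks of law $\mu$ as
$$X_i=T_{a_{i1}}\circ\cdots\circ T_{a_{ik}}(X_i'),$$
where the $X_i'$ have law $\mu$ and are independent of each other and of the words. For a finite word $v$, let $j_v$ be the number of $w_i$ that begin with $v$, and put
$$J=\sum_{v\ne\emptyset}\max(j_v-1,0),\qquad\qquad\beta=\frac{2m-3}{m-1}.$$
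Note that $e(j)\le\beta(j-1)$ for $1\le j\le m$.

Let $E_k$ be the event that the $m$ prefixes of length $k$ are distinct, and assume that it occurs. To each prefix $v$ of length $l\le k$, attach the stack of the blocks $T_{a_{i,l+1}}\circ\cdots\circ T_{a_{ik}}(X_i')$ for which $w_i$ begins with $v$. If $j_v=1$, this stack is tame and its head is the identity. At the nodes with $j_v\geq2$ we apply lemma \ref{pingpong}, working towards the empty word, whose stack is $\tX$. There are at most $J+1$ such nodes, and at most $m-1$ of them branch. All the factors involved are at most $1$, so each minimum is at least the corresponding product. We get
$$\smin(\tX)\ge\frac{t^{m-1}}8\bigg(\frac{s^\beta}8\bigg)^{J}\qquad\text{on }E_k .$$

Now $J=\ell_2+\cdots+\ell_m$, where $\ell_i$ is the length of the longest prefix that $w_i$ shares with an earlier word. Since $\Prob(\ell_i\ge l\mid w_1,\ldots,w_{i-1})\le mN^{-l}$, we have $\E[z^J]<+\infty$ for $1\le z<N$. Take $z=(8s^{-\beta})^\alpha\le Cq^{n\alpha\beta}$. Because $\alpha\beta<b/(m-1)$, we can fix $q$ so large that $z<N$.

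Then $\E[\smin(\tX)^{-\alpha};E_k]\le C'$, with $C'$ independent of $k$. Hence, for every $R>0$,
$$\E\big[\min\big(\smin(\tX)^{-\alpha},R\big)\big]\le C'+R\,\Prob(E_k^{\,c}).$$
The left hand side depends only on $\mu$ and $R$. Letting $k\to\infty$ and then $R\to\infty$, we obtain $\E[\smin(\tX)^{-\alpha}]\le C'$. As $\|\tX\|$ is bounded, the theorem follows.
\end{proof}

Together with theorem \ref{cond} and proposition \ref{examples}, this gives the exact range of moments in the following cases.

\begin{cor}\label{sharp}
Suppose that $m=2$ or $b\in\{1,2,4\}$, and let $\alpha>0$. Then a law with $\E[\kappa(\tX)^\alpha]<+\infty$ exists if and only if $\alpha<b$.
\end{cor}

\section{Final remarks}\label{final}

The first case in which the two theories separate is a $6\times6$ matrix made of two i.i.d.\ blocks of three rows. Every regular law gives $\E[\kappa(\tX)]=+\infty$, as for i.i.d.\ rows. Yet any prescribed moment of order less than $3$ is finite for a suitable law, and the third moment never is.

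Our examples also bear on the question of minimal hypotheses raised in \cite{GM}. Permuting the rows of each block uniformly at random does not change the singular values. Thus, for every $b\ge2$, both statements in \eqref{gm} can fail for a matrix whose rows all have the same distribution and are independent in groups of $b$.

Two cases are not settled here. First, for $m\ge3$ and $24\mid b$, we only know that the optimal exponent for regular laws lies between $4$ and $\rho(b)$. Second, for $m\ge3$ and $b\notin\{1,2,4\}$, theorem \ref{cantor} attains the exponent $b$ only along a sequence of scales. This suffices for the optimality in theorem \ref{lsv}, but we do not know whether corollary \ref{sharp} extends to these values of $b$ and $m$.

\end{document}
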